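\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\dia}{\diamondsuit}
\newcommand{\lgc}[1]{\mathbf{#1}}
\newcommand{\K}{\lgc{K}}
\newcommand{\KB}{\lgc{KB}}
\newcommand{\KD}{\lgc{KD}}
\newcommand{\KDB}{\lgc{KDB}}
\newcommand{\KTB}{\lgc{KTB}}
\newcommand{\Kt}{\lgc{Kt}}
\newcommand{\B}{\lgc{B}}
\newcommand{\Src}{\lgc{S}}
\newcommand{\Triv}{\lgc{Triv}}
\newcommand{\Ver}{\lgc{Ver}}
\newcommand{\Fml}{\lgc{Fml}}
\newcommand{\NExt}{\operatorname{NExt}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\gF}{\mathfrak{F}}
\newcommand{\gG}{\mathfrak{G}}
\newcommand{\Ctwo}{\mathsf{C}_2}

\begin{document}
\title{Self-Similarity of the Lattice of Modal Logics for Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Lattice of Modal Logics for Undirected Graphs}
\institute{}
\maketitle

\begin{abstract}
The modal logic of undirected graphs is $\KB$, or $\KTB$ if every vertex sees itself. In this paper, we show that every normal extension of $\KB$ with four exceptions, and of $\KTB$ with three exceptions, is the top of an interval of such extensions that is isomorphic to the lattice of all tense logics, with any prescribed finite number of pairs of modalities. The same holds among all normal modal logics, where the exceptions are the union-splittings and the inconsistent logic. This strengthens Blok's theorem on lower covers. As an application, we determine the finitely axiomatizable extensions of $\KB$ and $\KTB$ that can be recognized from an axiom: they are exactly the exceptions. We also show that decidability, Kripke completeness and tabularity are undecidable properties of these extensions, and that first-order definability over undirected graphs is undecidable.
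\end{abstract}

\section{Introduction}

\subsection*{Background}

An undirected graph is an irreflexive and symmetric Kripke frame. The modal formulas valid on all graphs form the logic $\KB$. Adding a loop at every vertex gives $\KTB$, into which orthologic embeds \cite{goldblatt1974}. Further axioms give the lattices $\NExt\KB$ and $\NExt\KTB$ of normal extensions.

For directed graphs, two classical theorems describe the corresponding lattice $\NExt\K$. The first concerns Thomason's simulation \cite{thomason1974}. Kracht and Wolter \cite{kracht1999} proved that it maps the lattice of all bimodal logics isomorphically onto an interval of $\NExt\K$, whose top is the logic of one irreflexive point. The second is due to Blok \cite{blok1978}: a consistent logic that is not a union-splitting has continuum many lower covers, and shares its Kripke frames with continuum many logics. The first theorem gives exact information at one place in the lattice. The second gives a count, but at almost every place.

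\subsection*{Motivation}

Nishimura and Takagi \cite{nishimura2024} constructed a complete and terminating tableau calculus for the hybrid logic of undirected graphs, and proposed doing the same for further frame conditions. This raises two questions, which make sense even without nominals. What does the space of all axiomatic extensions of the logic of graphs look like? Can one tell from an axiom which logic it gives, and whether that logic has a decision procedure?

Symmetry might be expected to simplify the answers. Thomason's simulation divides a frame into sorts and names them by variable-free formulas. In an undirected graph, no variable-free formula distinguishes two non-isolated vertices, so this method is not available.

\subsection*{Results}

Let $\B$ be $\KB$, $\KTB$ or $\K$, and let $\Kt_n$ be the least tense logic with $n$ pairs of modalities. Our main result (Theorem \ref{thmmain}) determines the logics $L\in\NExt\B$ such that, for every $n$, some interval $[L',L]$ of $\NExt\B$ is isomorphic to $\NExt\Kt_n$. They are all the consistent logics except
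\begin{itemize}
\item $\KB$, $\KDB$ and $\Ver$, if $\B=\KB$;
\item $\KTB$ and $\Triv$, if $\B=\KTB$;
\item the union-splittings, if $\B=\K$.
\end{itemize}
In particular, $\NExt\KB$ and $\NExt\KTB$ contain a copy of themselves directly below each of their non-exceptional members. If $\B=\K$ and a non-exceptional $L$ is valid on the irreflexive point, we also obtain the lattice of all $n$-modal logics (Theorem \ref{thmdirected}). For $L=\Ver$, this recovers the existence of the interval in \cite{kracht1999}.

The second question has a negative answer. For $\B\in\{\KB,\KTB\}$ and a finitely axiomatizable $L\in\NExt\B$, the problem whether $\B\oplus\varphi=L$ is decidable only when $L$ is inconsistent or in the list above (Corollary \ref{corrice}). For example, no algorithm decides whether an axiom turns $\KTB$ into $\lgc{S5}$. It is also undecidable whether a modal axiom can be replaced, over graphs, by a first-order condition or by a pure hybrid axiom (Corollary \ref{corchagrova}).

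The key steps are the rigidity lemma (Lemma \ref{lemrigid}) and the decoding lemma (Lemma \ref{lemdecode}). We replace each world of a tense frame by a copy of one finite graph. Its vertices cannot be named by constants, but any valuation that violates transitivity in a copy names all vertices of that copy.

\subsection*{Related Work}

Miyazaki \cite{miyazaki2007split} found the third largest extension of $\KTB$, and Kowalski and Miyazaki \cite{kowalski2009} determined the splittings of $\NExt\KTB$. Koussas, Kowalski, Miyazaki and Stevens \cite{koussas2018} showed that the third largest extension has uncountably many lower covers. This is the closest earlier result for symmetric frames that we know, and Theorem \ref{thmmain} implies it. Kripke incomplete extensions of $\KTB$ were constructed in \cite{miyazaki2007inc,kostrzycka2009}.

In $\NExt\K$, the undecidability of the axiomatization problem goes back to Chagrov (see \cite{wolter2007}), and that of first-order definability to Chagrova \cite{chagrova1991}. Chen and Takahashi \cite{chen2026} recently proved the undecidability of many properties of transitive tense logics.

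We borrow several ideas. Attaching a construction far from the root of an unravelled countermodel is Blok's idea, and the shape of the axiom in Theorem \ref{thmundec} follows Chagrov's method. Marking vertices by pendant paths of different lengths is an old device of graph theory \cite{frucht1939}.

\subsection*{Organization of the Paper}

Section \ref{secprelim} fixes notation and recalls the known results that we use. Section \ref{secsim} constructs the simulation and proves the main theorem. Section \ref{secundec} derives the undecidability results, and Section \ref{secconclusion} lists open problems.

\section{Preliminaries}
\label{secprelim}

\subsection{Logics and Frames}We refer to \cite{blackburn2001,chagrov1997} for the basic notions. All logics are normal. The least $n$-modal logic is $\K_n$. The logic $\Kt_n$ has modalities $\dia_j$ and their converses $\dia_j^-$, for $1\le j\le n$. We write $\Fml$ for the inconsistent unimodal logic, and put $\KD=\K\oplus\dia\top$ and $\KDB=\KB\oplus\dia\top$.

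\begin{definition}
A \emph{general frame} for $\K_n$ is a tuple $\gF=(W,R_1,\dots,R_n,A)$, where $W\ne\emptyset$ and $A$ is a Boolean algebra of subsets of $W$ closed under each $a\mapsto R_j^{-1}[a]$. For $\Kt_n$, we also require closure under $a\mapsto R_j[a]$. We call $A$, with these operations, the \emph{algebra} of $\gF$. A \emph{Kripke frame} is a general frame with $A=\mathcal P(W)$.
\end{definition}

Frames for $\KB$ are taken to be symmetric, and frames for $\KTB$ also reflexive. A frame is \emph{rooted} if it is generated by one point. Every logic is the logic of its rooted general frames. For a formula $\theta(p)$, we write $\theta(X)$ for its truth set when $p$ denotes $X$, and we put $\dia^{\le k}\theta=\bigvee_{i\le k}\dia^i\theta$.

The following facts about unimodal frames are standard.

\begin{lemma}\label{lemstandard}
\begin{enumerate}[(a)]
\item A rooted general frame that validates $L\cap N$ validates $L$ or $N$.
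\item Let $\mathcal K$ be a class of Kripke frames closed under ultraproducts. The algebra of a rooted general frame validating $\Log\mathcal K$ embeds into the algebra of a rooted generated subframe of a member of $\mathcal K$.
\item Let $\mathcal K_1,\mathcal K_2$ be classes of pointed models closed under ultraproducts. If no member of $\mathcal K_1$ is bisimilar to a member of $\mathcal K_2$, then some formula is true throughout $\mathcal K_1$ and false throughout $\mathcal K_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that $\varphi\in L$ and $\varphi'\in N$ are both refuted, and make their variables disjoint. For large $k$, the formula $\square^{\le k}\varphi\lor\square^{\le k}\varphi'\in L\cap N$ is refuted at the root.

(b) Take a variable $p_X$ denoting $X$, for each $X$ in the algebra. The theory of the root is finitely satisfiable in $\mathcal K$, so it is true at a point $x$ of a model on a member of $\mathcal K$. Send $X$ to the truth set of $p_X$ in the subframe generated by $x$. This is a homomorphism, since the theory contains all $\square^k(p_{\dia X}\leftrightarrow\dia p_X)$ and their Boolean analogues. It is injective, since the theory contains some $\dia^kp_X$ whenever $X\neq\emptyset$.

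(c) Otherwise, by compactness, the classes contain modally equivalent members. These have bisimilar ultrapowers \cite[Chap.~2]{blackburn2001}. \qed
\end{proof}

\subsection{Exceptional Logics}

Let $\bullet$ be the irreflexive point, $\circ$ the reflexive point, and $\Ctwo$ the two-point frame with the universal relation. Put $\Ver=\Log\bullet$ and $\Triv=\Log\circ$. We use three known theorems.
\begin{description}
\item[Makinson \cite{makinson1971}.] Every consistent logic in $\NExt\K$ is valid on $\bullet$ or on $\circ$.
\item[Miyazaki \cite{miyazaki2007split}.] Every logic in $\NExt\KTB$ other than $\Triv$ and $\Fml$ is valid on $\Ctwo$.
\item[Blok \cite{blok1978}, {\cite[Sect.~10.5]{chagrov1997}}.] For each finite rooted frame $F$ without cycles or loops, there is a least logic $\K/F$ that is not valid on $F$. These are exactly the splitting logics of $\NExt\K$. The join of any set of them, called a \emph{union-splitting}, has the finite model property.
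\end{description}
We count $\K$ as the empty join. Note that $\K/\bullet=\KD$.

\begin{definition}[exceptional logic]
The \emph{exceptional} members of $\NExt\KB$ are $\KB$, $\KDB$, $\Ver$ and $\Fml$. Those of $\NExt\KTB$ are $\KTB$, $\Triv$ and $\Fml$. Those of $\NExt\K$ are the union-splittings and $\Fml$.
\end{definition}

\begin{lemma}\label{lemstart}
Let $\B\in\{\KB,\KTB,\K\}$ and $L\in\NExt\B$.
\begin{enumerate}[(a)]
\item Suppose that $L$ is not exceptional, and that $L\not\subseteq\Ver$ in case $\B=\K$. Then some serial Kripke frame for $\B$ refutes $L$. Moreover $\circ\models L$, and $\Ctwo\models L$ in case $\B=\KTB$.
\item If $L$ is exceptional, it has at most countably many lower covers in $\NExt\B$.
\end{enumerate}
\end{lemma}
\begin{proof}
A rooted symmetric frame is either $\bullet$ or serial, and in the second case it maps onto $\circ$. Hence the only extensions of $\KB$ that fail on $\circ$ are $\Ver$ and $\Fml$, and the only ones contained in $\KDB$ are $\KB$ and $\KDB$.

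(a) For $\KB$, this follows from the observation just made and the completeness of $\KDB$. For $\KTB$, use its completeness and Miyazaki's theorem. For $\K$, we have $\KD\subsetneq L$, so use the completeness of $\KD$ and Makinson's theorem.

(b) By the same observation and the three theorems, every $M\subsetneq L$ in $\NExt\B$ has a finite frame $F$ that refutes $L$. If $M$ is a lower cover of $L$, then $M=L\cap\Log F$. \qed
\end{proof}

\subsection{Tense Logics of Colourings}

A \emph{pattern} is a map $P$ from a finite subset of $\mathbb N^2$ to $\{0,1\}$. For a set $\Omega$ of patterns, let $X_\Omega$ be the set of colourings $\mathbb Z^2\to\{0,1\}$ that contain no translate of a member of $\Omega$. It is undecidable whether $X_\Omega=\emptyset$ for a given finite $\Omega$ \cite{berger1966}. There is also a finite $\Omega_0$ for which it is undecidable whether a given pattern occurs in a member of $X_{\Omega_0}$ \cite{robinson1971}. Here we use the usual coding of tiles by binary blocks.

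Put $c^1=\dia_3\top$, $c^0=\neg c^1$ and $\pi_P=\bigwedge_{(a,b)\in\operatorname{dom}P}\dia_1^a\dia_2^bc^{P(a,b)}$. Let $\Lambda_\Omega$ extend $\Kt_3$ by the axioms $\dia p\leftrightarrow\square p$ for $\dia\in\{\dia_1,\dia_1^-,\dia_2,\dia_2^-\}$, by $\dia_1\dia_2p\leftrightarrow\dia_2\dia_1p$, and by $\neg\pi_P$ for $P\in\Omega$.

\begin{lemma}\label{lemshift}
$\Lambda_\Omega$ is consistent if and only if $X_\Omega\ne\emptyset$. The logic $\Lambda_{\Omega_0}$ is undecidable. The lattice $\NExt\Kt_3$ has continuum many coatoms.
\end{lemma}
\begin{proof}
A member of $X_\Omega$ gives a frame for $\Lambda_\Omega$ on $\mathbb Z^2$, with $R_3$-loops at the points of colour $1$. Conversely, $R_1$ and $R_2$ are commuting bijections in the canonical frame, so each of its points gives a member of $X_\Omega$. Thus $\pi_P$ is $\Lambda_\Omega$-consistent exactly when $P$ occurs in a member of $X_\Omega$. The first two claims follow.

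For $\xi\in(0,1)$, let $\Omega(\xi)$ consist of the horizontal words, of any length $k$, in which the number of $1$'s differs from $k\xi$ by at least $1$. The colouring $(a,b)\mapsto\lfloor(a+1)\xi\rfloor-\lfloor a\xi\rfloor$ avoids them. The sets $X_{\Omega(\xi)}$ are pairwise disjoint, so the logics $\Lambda_{\Omega(\xi)}$ extend to distinct coatoms. \qed
\end{proof}

\section{Simulation Below a Given Logic}
\label{secsim}

We first isolate what a simulation has to do.

\begin{definition}[simulation]
Let $\Src$ be $\Kt_n$ or $\K_n$, and let $L$ be a unimodal logic. A \emph{simulation of $\Src$ below $L$} assigns a unimodal general frame $\gF^*$ to each general frame $\gF$ for $\Src$, so that the following conditions hold.
\begin{description}
\item[(S1)] For each $\varphi\in L$, there is an $\Src$-formula $\varphi^\flat$ such that, for all $\gF$, we have $\gF^*\models\varphi$ iff $\gF\models\varphi^\flat$.
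\item[(S2)] For each $\Src$-formula $\sigma$, there is $\sigma^\dagger\in L$ such that, for all $\gF$, we have $\gF^*\models\sigma^\dagger$ iff $\gF\models\sigma$.
\item[(S3)] If a rooted general frame refutes $L$ and validates the logic of the class of all $\gF^*$, then it has the same logic as some $\gF^*$.
\end{description}
\end{definition}

\begin{lemma}\label{leminterval}
Given a simulation of $\Src$ below $L$, the map
\[
\Lambda\longmapsto\Lambda^*=L\cap\Log\{\gF^*\mid\gF\models\Lambda\}
\]
is a lattice isomorphism from $\NExt\Src$ onto the interval $[\Src^*,L]$.
\end{lemma}
\begin{proof}
The map is monotone. It reflects inclusion, because $\sigma\in\Lambda$ iff $\sigma^\dagger\in\Lambda^*$ by (S2).

Let $M\in[\Src^*,L]$ and put $\Lambda=\Src\oplus\{\varphi^\flat\mid\varphi\in M\}$. By (S1), $\gF\models\Lambda$ iff $\gF^*\models M$, so $M\subseteq\Lambda^*$. Now let $\varphi\notin M$, and take a rooted general frame $\gG$ for $M$ that refutes $\varphi$. If $\gG\models L$, then $\varphi\notin L$. Otherwise, Lemma \ref{lemstandard}(a) and (S3) give $\gF$ with $\Log\gG=\Log\gF^*$. Then $\gF\models\Lambda$ and $\gF^*\not\models\varphi$. In both cases $\varphi\notin\Lambda^*$. Hence $M=\Lambda^*$. \qed
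\end{proof}

\subsection{Constructing the Frames}
\label{subsecconstruct}

Until the end of Section \ref{subsecinterval}, we fix $n\ge1$, and $\B$ and $L$ as in Lemma \ref{lemstart}(a). We also fix a formula $\psi\in L$ that is false at a point $x$ of a model on a serial Kripke frame $G$ for $\B$. Let $h\ge1$ be at least the modal depth of $\psi$.

Choose a finite tree $T$ with root $r$, and a labelling $\lambda\colon T\to G$ with $\lambda(r)=x$, as follows. All leaves have depth $h$. Every other node $t$, called \emph{inner}, has at least two children. Their labels are successors of $\lambda(t)$, not necessarily distinct, and they include a witness for each subformula $\dia\theta$ of $\psi$ that is true at $\lambda(t)$.

\begin{definition}[gadget]\label{defgadget}
The finite frame $\Gamma$, with vertex set $V$, is obtained from $T$ in four steps.
\begin{enumerate}
\item Each inner node sees its children. If $\B\ne\K$, each node other than $r$ also sees its parent. If $\B=\K$, one leaf sees $r$.
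\item Add new vertices $o_1,i_1,\dots,o_n,i_n$, called \emph{ports}. Arrange the leaves, the ports and some further new vertices on a cycle of odd length, so that each port has two of the further vertices on either side. The vertices $g_1,\dots,g_m$ of this cycle are the \emph{core vertices}.
\item Attach to each $g_k$ five \emph{tails}, of lengths $1,2,3,2k+2,2k+3$. A tail of length $\ell$ at $g$ is a path $x_0,\dots,x_\ell=g$ in which $x_0,\dots,x_{\ell-1}$ are new. These are its \emph{tail vertices}, and $x_0$ is its \emph{end}.
\item If $\B=\KTB$, add a loop at every vertex.
\end{enumerate}
The edges of the cycle and of the tails go in both directions.
\end{definition}

The frame $\Gamma$ is strongly connected. Distinct ports are at distance at least $3$, and each core vertex sees at most one inner node.

\begin{definition}
Let $\gF=(W,R_1,\dots,R_n,A)$ be a general frame for $\Kt_n$. The frame $\gF^\Gamma$ has domain $W\times V$ and the following edges:
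\begin{itemize}
\item $(w,u)$ sees $(w,v)$ whenever $u$ sees $v$ in $\Gamma$;
\item $(w,o_j)$ and $(w',i_j)$ see each other whenever $wR_jw'$.
\end{itemize}
A set $X$ belongs to its algebra if each slice $X_v=\{w\mid(w,v)\in X\}$ belongs to $A$. We call $\{w\}\times V$ a \emph{copy}, $W\times\{v\}$ a \emph{layer}, and $v$ the \emph{position} of $(w,v)$.
\end{definition}

This is a general frame for $\B$. For $\B=\KB$, it is based on an undirected graph without loops. If $F$ is a Kripke frame, the subframe of $F^\Gamma$ generated by $(w,v)$ is $F_0^\Gamma$, where $F_0$ is the connected component of $w$, and it is strongly connected. Since $V$ is finite, the operation $F\mapsto F^\Gamma$ commutes with ultraproducts.

\begin{lemma}\label{lemrefute}
In every $\gF^\Gamma$, some valuation makes $\psi$ false on all of $W\times\{r\}$.
\end{lemma}
\begin{proof}
Make $p$ true exactly at the points $(w,t)$ such that $t\in T$ and $p$ is true at $\lambda(t)$. By induction on $\theta$, a subformula $\theta$ of $\psi$ of modal depth at most $h-\operatorname{depth}(t)$ has the same value at $(w,t)$ and at $\lambda(t)$. In the modal step, $t$ is inner. Every successor of $(w,t)$ is some $(w,s)$, where $\operatorname{depth}(s)\le\operatorname{depth}(t)+1$ and $\lambda(t)$ sees $\lambda(s)$, and the children supply the witnesses. \qed
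\end{proof}

\subsection{Rigidity}

We would like every p-morphism defined on $F^\Gamma$ to keep different positions apart. This cannot hold without exceptions.

\begin{example}
Every serial frame maps onto $\circ$. Every connected reflexive graph with at least two vertices maps onto $\Ctwo$, by a proper $2$-colouring of a spanning tree.
\end{example}

For our frames, nothing else goes wrong.

\begin{lemma}[rigidity lemma]\label{lemrigid}
Let $F$ be a Kripke frame, and let $f$ be a p-morphism from $F^\Gamma$ onto a strongly connected frame $H$. Then one of the following holds.
\begin{itemize}
\item $H\cong\circ$.
\item $\B=\KTB$ and $H\cong\Ctwo$.
\item Points with the same image have the same position.
\end{itemize}
\end{lemma}
\begin{proof}
If $|H|=1$, the first case holds. Suppose $H=\{0,1\}$, so that the two points see each other. If $\B=\KTB$, the second case holds. Otherwise, the end of a tail has only one successor, so its image is irreflexive. Say that $0$ is irreflexive. The odd cycle forces $1$ to be reflexive, so every end goes to $0$. Let $g$ be a core point. Its tail of length $1$ gives $f(g)=1$. Its tail of length $3$ must be mapped to $0,1,1,0$, because every preimage of $1$ sees preimages of both $0$ and $1$. This gives $f(g)=0$, a contradiction.

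From now on, let $|H|\ge3$. Write $N(y)$ for the set of successors of $y$ other than $y$. Then $N(f(y))=f[N(y)]\setminus\{f(y)\}$. Call $c\in H$ \emph{thin} if $|N(c)|\le2$.

\medskip\noindent\emph{Step 1: up to loops, $H$ is not a finite undirected path.}
Suppose that it is. The end of a tail goes to an endpoint of $H$. The following points of the tail move away from this endpoint one step at a time, until the other endpoint is reached, because both neighbours of an interior point must be images.

Let $g$ be a core point. By its tail of length $1$, the point $f(g)$ is at distance $1$ from an endpoint, and so is interior. By its tail of length $2$, it is at distance $2$ from an endpoint. Hence $|H|\ge4$. By its tail of length $3$, it is then at distance $3$ from an endpoint. This is impossible, as there are only two endpoints.

\medskip\noindent\emph{Step 2: $f$ is injective on each tail $x_0,\dots,x_\ell$.}
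Put $c_i=f(x_i)$. Suppose that $c_0,\dots,c_k$ are distinct and $c_{k+1}=c_j$ with $j\le k<\ell$. For $i<k$, the set $N(c_i)$ consists of $c_{i+1}$ and, if $i>0$, of $c_{i-1}$. If $j<k$, then $c_k\in N(c_j)$, so $j=k-1$. In either case, $\{c_0,\dots,c_k\}$ is a path closed under successors. It is therefore all of $H$, contrary to Step 1.

\medskip\noindent\emph{Step 3: core points with the same image have the same position.}
An \emph{$H$-tail at $c$} is a sequence of distinct points $c_0,\dots,c_\ell=c$, with $\ell\ge1$, such that $N(c_0)=\{c_1\}$ and $N(c_i)=\{c_{i-1},c_{i+1}\}$ for $0<i<\ell$. An $H$-tail at $c$ is determined by its thin point $c_{\ell-1}\in N(c)$.

Let $g$ be a core point. By Step 2, its tails give five $H$-tails at $f(g)$, of different lengths. So images of core points are not thin. Besides its five tail neighbours, $g$ sees only core points and at most one inner node. Hence there are at most six $H$-tails at $f(g)$. Two core points of different positions with the same image would give seven different lengths.

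\medskip\noindent\emph{Step 4: among core and tail points, the image determines the position.}
Images of tail points are thin, so they differ from images of core points. Let $c_0,\dots,c_\ell$ be the image of a tail, and let $i<\ell$. The points reachable from $c_i$ by paths of thin points are exactly $c_0,\dots,c_{\ell-1}$. Thus $c_i$ determines $\ell$, $i$ and $c_\ell$. Now apply Step 3.

\medskip\noindent\emph{Step 5: no inner node has the image of a core or tail point.}
Take a counterexample $(w,t)$ with $t$ of maximal depth. Either its children are core points, or their images are neither core images nor tail images. In both cases, no child has a tail image.

If $f(w,t)$ is a core image, it sees five distinct tail images. Among the successors of $(w,t)$, only the parent can have one, a contradiction. If $f(w,t)$ is a tail image, it sees only tail images and at most one core image. All children then have this core image. So they are leaves, and there are at least two of them, contrary to Step 3.

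\medskip\noindent\emph{Step 6: inner nodes with the same image have the same position.}
By Steps 3--5, the image of a point determines whether it is a core point, and if so its position. Paths can be projected and lifted along $f$. So the image of $(w,t)$ determines the length of a shortest path from $(w,t)$ to a core point, and the set of positions at which such paths end. These are $h-\operatorname{depth}(t)$ and the set of leaves below $t$, which determine $t$. \qed
\end{proof}

Compactness turns this lemma into formulas that name positions.

\begin{lemma}[decoding lemma]\label{lemdecode}
For each $v\in V$, there is a formula $\delta_v(p)$ with the following properties, for every Kripke frame $F$ and every $X\subseteq W\times V$.
\begin{enumerate}[(a)]
\item $\delta_v(X)\subseteq W\times\{v\}$.
\item If the copy $\{w\}\times V$ meets $\dia\dia X\setminus\dia X$, then $(w,v)\in\delta_v(X)$.
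\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal K_1$ consist of the pointed models $(F^\Gamma,X,(w,v))$ that satisfy the hypothesis of (b). Let $\mathcal K_2$ consist of all $(F^\Gamma,X,(w,u))$ with $u\ne v$. Up to isomorphism, both classes are closed under ultraproducts. By Lemma \ref{lemstandard}(c), it suffices to show that they contain no bisimilar pair.

Given such a pair, take the disjoint union of the two generated submodels and factor it by its largest bisimulation. This gives a p-morphism from a frame of the form $F^\Gamma$ onto a frame $H$. Since $H$ is already the image of the first submodel, it is strongly connected. It refutes $\dia\dia p\to\dia p$, so it is neither $\circ$ nor $\Ctwo$. Yet two points of different positions have the same image, contrary to Lemma \ref{lemrigid}. \qed
\end{proof}

\begin{lemma}\label{lemmove}
We have $\delta_r(W\times\{r\})=W\times\{r\}$. Moreover, there are formulas $\mu_{v,u}(p)$, $\langle j\rangle(p)$ and $\langle j\rangle^-(p)$ such that, in every $F^\Gamma$ and for every $a\subseteq W$,
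\begin{gather*}
\mu_{v,u}(a\times\{v\})=a\times\{u\},\\
\langle j\rangle(a\times\{r\})=R_j^{-1}[a]\times\{r\},\qquad
\langle j\rangle^-(a\times\{r\})=R_j[a]\times\{r\}.
\end{gather*}
\end{lemma}
\begin{proof}
Let $X=a\times\{v\}$. We claim that a copy $\{w\}\times V$ which meets $X\cup\dia X$ also meets $\dia\dia X\setminus\dia X$.

First let $w\in a$. Some vertex other than $v$ does not see $v$, so by strong connectivity there is a vertex $z$ whose distance to $v$ is exactly $2$. The vertices $z$ and $v$ are not both ports. Hence $(w,z)\in\dia\dia X\setminus\dia X$. If $w\notin a$, then $v$ is a port and $(w,u)\in\dia X$ for another port $u$. The end of the tail of length $1$ at $(w,u)$ then lies in $\dia\dia X\setminus\dia X$.

The claim gives the first statement. It also shows that $m_u(p)=\delta_u(p)\land\dia p$ satisfies
\[
m_u(X)=\dia X\cap(W\times\{u\})
\]
for every subset $X$ of a single layer. If $u$ sees $v$ in $\Gamma$, then $m_u(a\times\{v\})=a\times\{u\}$. Composing these formulas along a path from $u$ to $v$ gives $\mu_{v,u}$. Finally, put $\langle j\rangle(p)=\mu_{o_j,r}(m_{o_j}(\mu_{r,i_j}(p)))$, and exchange $o_j$ and $i_j$ to obtain $\langle j\rangle^-$. \qed
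\end{proof}

\subsection{The Interval}
\label{subsecinterval}

We now translate tense formulas. Since no constant names a layer, the translation uses an extra variable to name the part of the layer that it needs.

\begin{definition}\label{defsharp}
Let $\sigma$ be a tense formula of modal depth $k$, and let $q$ be a fresh variable. Put
\[
e_0=\delta_r(q),\qquad e_{s+1}=e_s\lor\bigvee_{j}\bigl(\langle j\rangle(e_s)\lor\langle j\rangle^-(e_s)\bigr).
\]
Define $\tau$ by $\tau\top=e_k$, $\tau p=e_k\land p$, $\tau\neg\theta=e_k\land\neg\tau\theta$, $\tau(\theta\land\theta')=\tau\theta\land\tau\theta'$ and
\[
\tau\dia_j\theta=e_k\land\langle j\rangle(\tau\theta),\qquad
\tau\dia_j^-\theta=e_k\land\langle j\rangle^-(\tau\theta).
\]
Let $\sigma^\sharp$ be $e_0\to\tau\sigma$, with its variables renamed apart from those of $\psi$.
\end{definition}

\begin{lemma}\label{lemsharp}
The conditions $\gF\models\sigma$, $\gF^\Gamma\models\sigma^\sharp$ and $\gF^\Gamma\models\sigma^\sharp\lor\psi$ are equivalent.
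\end{lemma}
\begin{proof}
A valuation on $\gF^\Gamma$ induces a model on $\gF$, by taking slices at $r$. The truth set of $e_s$ is $a_s\times\{r\}$, where $a_s$ is the set of worlds within distance $s$ of $a_0$. By induction, the truth set of $\tau\theta$ is $b\times\{r\}$, where $b$ is the truth set of $\theta$ in the restriction of this model to $a_k$. The restriction does not change the value of $\sigma$ on $a_0$. Moreover, we can make $a_0=W$ by letting $q$ denote $W\times\{r\}$. This proves the first equivalence.

The second follows from Lemma \ref{lemrefute}, because $\sigma^\sharp$ can fail only in $W\times\{r\}$. \qed
\end{proof}

Next we describe the subalgebras of the simulating frames.

\begin{lemma}\label{lemsub}
Let $F$ be a connected Kripke frame, and let $Q$ be a subalgebra of the algebra of $F^\Gamma$. Then one of the following holds.
\begin{enumerate}[(a)]
\item $Q$ is isomorphic to the algebra of $\circ$, or $\B=\KTB$ and $Q$ is isomorphic to the algebra of $\Ctwo$.
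\item $Q$ has the same logic as $\gF^\Gamma$, for a general frame $\gF$ based on $F$. If $R_n=W\times W$, then $Q$ is the algebra of $\gF^\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\dia\dia X\subseteq\dia X$ for all $X\in Q$. By strong connectivity, $\dia X=W\times V$ for every non-empty $X\in Q$. The end of a tail has one successor, or two if $\B=\KTB$, and it sees every non-empty member of $Q$. Hence (a) holds.

Otherwise, put $I=\{a\subseteq W\mid a\times\{r\}\in Q\}$. By Lemma \ref{lemdecode}, $I$ has a non-empty member. It is closed under unions and differences. By Lemma \ref{lemmove}, it is closed under $R_j[\cdot]$ and $R_j^{-1}[\cdot]$, and for each $v$ we have $a\in I$ iff $a\times\{v\}\in Q$. As $F$ is connected, every ball of finite radius in $F$ is contained in a member of $I$. Put
\[
A=\{b\subseteq W\mid b\cap a\in I\text{ for all }a\in I\}.
\]
This is a Boolean algebra. It is closed under the modal operations, because
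\[
R_j^{-1}[b]\cap a=R_j^{-1}\bigl[b\cap R_j[a]\bigr]\cap a,
\]
and similarly for the converse. Let $\gF=(F,A)$.

If $X\in Q$ and $a\in I$, then $X\cap(a\times\{v\})\in Q$, so $X_v\in A$. Thus $Q$ is a subalgebra of the algebra of $\gF^\Gamma$. Conversely, suppose that a valuation on $\gF^\Gamma$ refutes $\varphi$ at $(w,v)$. Choose $a\in I$ containing the ball around $w$ whose radius is the modal depth of $\varphi$. Intersecting the values of the variables with $a\times V$ gives a valuation in $Q$ that still refutes $\varphi$ at $(w,v)$. So the two logics agree.

If $R_n=W\times W$, then $W\in I$. Hence $A=I$, and the two algebras coincide. \qed
\end{proof}

\begin{theorem}\label{thmsim}
For $\B$ and $L$ as in Lemma \ref{lemstart}(a), the map $\gF\mapsto\gF^\Gamma$ is a simulation of $\Kt_n$ below $L$.
\end{theorem}
\begin{proof}
For (S1), take a variable $p^v$ for each variable $p$ and each $v\in V$. Define $\varphi^v$ by commuting with the Boolean connectives, and by letting $(\dia\theta)^v$ be the disjunction of
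\begin{itemize}
\item $\theta^u$, for all $u$ that $v$ sees in $\Gamma$;
\item $\dia_j\theta^{i_j}$ if $v=o_j$, and $\dia_j^-\theta^{o_j}$ if $v=i_j$.
\end{itemize}
When the variables $p^v$ denote the slices of $p$, the formula $\varphi^v$ denotes the slice of $\varphi$ at $v$. So we may take $\varphi^\flat=\bigwedge_v\varphi^v$.

For (S2), take $\sigma^\dagger=\sigma^\sharp\lor\psi$ and use Lemma \ref{lemsharp}.

Let $\gG$ be a frame as in (S3). By Lemma \ref{lemstandard}(b), its algebra is isomorphic to some $Q$ as in Lemma \ref{lemsub}. In case (a), $\gG$ would validate $L$ by Lemma \ref{lemstart}(a). Therefore case (b) holds. \qed
\end{proof}

\subsection{Directed Frames with Dead Ends}

It remains to treat $\B=\K$ and $L\subseteq\Ver$. Here constants are available, so we can dispense with converses. On the other hand, the countermodel may have a well-founded part, and a subalgebra may identify points in it. We control this by a minimality argument.

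\begin{theorem}\label{thmdirected}
Let $L\subseteq\Ver$ be a logic in $\NExt\K$ that is not a union-splitting. For every $n\ge1$, some interval $[L',L]$ is isomorphic to $\NExt\K_n$.
\end{theorem}
\begin{proof}
For a finite frame $D$ without cycles or loops, a \emph{$D$-extension} is a Kripke frame that has $D$ as a generated subframe, and in which every point outside $D$ sees a point outside $D$. Call $D$ \emph{suitable} if it is non-empty, validates $L$, and has a $D$-extension that refutes $L$.

A suitable frame exists. Let $L_0$ be the join of the splitting logics contained in $L$. Since $L_0\ne L$ and $L_0$ has the finite model property, some finite frame $G$ validates $L_0$ and refutes $L$. Add a disjoint copy of $\bullet$ to $G$. Let $D$ consist of the points from which no cycle or loop is reachable. Then $G$ is a $D$-extension. If a rooted generated subframe $E$ of $D$ refuted $L$, then $\K/E\subseteq L_0$, contrary to $E\models L_0$. So $D$ is suitable.

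Fix a suitable $D$ of least size, and a $D$-extension $G$ that refutes some $\psi\in L$ at a point $x$. Then $x\notin D$.

\medskip\noindent\emph{The frames.}
Choose $h$, $T$ and $\lambda$ as in Section \ref{subsecconstruct}, with labels outside $D$. A witness among the children is required only when there is none in $D$. Carry out steps 1 and 2 of Definition \ref{defgadget} for $\B=\K$, and attach to each $g_k$ a single tail, of length $h+k$. For a general frame $\gF$ for $\K_n$, let $\gF^*$ have domain $(W\times V)\cup D$. Besides the edges within the copies and within $D$, it has the following edges.
\begin{itemize}
\item $(w,o_j)$ sees $(w',i_j)$ whenever $wR_jw'$.
\item For an inner node $t$, the point $(w,t)$ sees the successors of $\lambda(t)$ in $D$.
\item Every core point sees all of $D$.
\end{itemize}
A set is in the algebra if all its slices are in $A$; its intersection with $D$ is arbitrary. Lemma \ref{lemrefute} holds with the same proof, if we keep the valuation of $G$ on $D$.

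\medskip\noindent\emph{Each layer $W\times\{v\}$ is defined by a variable-free formula $\delta_v$, independent of $\gF$.}
The set $D$ is defined by $\square^{|D|}\bot$. If a set is definable, so is the set of points at any given finite distance to it.

Core points and inner nodes have distance at most $h+1$ to $D$. So the ends of the tails at $g_k$ are exactly the points that have distance $h+k+1$ to $D$ and no successor at a greater distance. The other points of these tails, including their core points, are determined by their distance to these ends. Among the remaining points outside $D$, those of position $t$ are characterized as follows: their distance to the core is $h-\operatorname{depth}(t)$, and they reach the layer of a fixed leaf below $t$ in that many steps.

\medskip\noindent\emph{Conditions (S1) and (S2).}
For each valuation $\eta$ on $D$ of the variables of $\varphi$, define $\varphi^{v,\eta}$ as in Theorem \ref{thmsim}. Add the disjunct $\top$ to $(\dia\theta)^{v,\eta}$ if the points of position $v$ see a point of $D$ at which $\theta$ is true under $\eta$. Since $D\models L$, the formula $\bigwedge_{v,\eta}\varphi^{v,\eta}$ satisfies (S1).

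With $m_u(p)=\delta_u\land\dia p$, we obtain $\mu_{v,u}$ and $\langle j\rangle$ as in Lemma \ref{lemmove}. Taking every $e_s$ to be $\delta_r$ in Definition \ref{defsharp}, we obtain Lemma \ref{lemsharp}, and hence (S2).

\medskip\noindent\emph{Condition (S3).}
Let $\gG$ be as in (S3). The Kripke frames $F^*$ are closed under ultraproducts, and a rooted generated subframe of one of them either lies in $D$ or is again of the form $F^*$. Since $\gG\not\models L$, Lemma \ref{lemstandard}(b) lets us take its algebra $Q$ to be a subalgebra of the algebra of some $F^*$.

The algebra $Q$ contains $D$ and all layers. By the formulas $\mu_{v,u}$ and $\langle j\rangle$, the family $A=\{a\mid a\times\{r\}\in Q\}$ makes $F$ a general frame $\gF$, and $Q$ consists of the sets whose slices are in $A$ and whose intersection with $D$ is in $Q$.

Suppose that $Q$ does not contain all subsets of $D$. Identify the points of $D$ that $Q$ does not separate. This maps $D$ p-morphically onto a smaller frame $D'$, which has no cycles or loops and validates $L$. It maps $F^*$ onto a $D'$-extension, into whose algebra $Q$ embeds. By minimality, $D'$ is not suitable, so this extension validates $L$. This contradicts $\gG\not\models L$. Hence $Q$ is the algebra of $\gF^*$.

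Lemma \ref{leminterval} now gives the interval. \qed
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thmmain}
Let $\B\in\{\KB,\KTB,\K\}$ and $L\in\NExt\B$. The following are equivalent.
\begin{enumerate}[(i)]
\item $L$ is not exceptional in $\NExt\B$.
\item For every $n\ge1$, there is $L'\in\NExt\B$ with $[L',L]\cong\NExt\Kt_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). If $\B=\K$ and $L\subseteq\Ver$, use Theorem \ref{thmdirected} and the fact that $\NExt\Kt_n$ is a principal filter of $\NExt\K_{2n}$. Otherwise, use Theorem \ref{thmsim} and Lemma \ref{leminterval}. The bottom of the interval contains $\B$, because every $\gF^\Gamma$ is a frame for $\B$.

If (ii) holds, then $L$ has continuum many lower covers by Lemma \ref{lemshift}. So (i) holds by Lemma \ref{lemstart}(b). \qed
\end{proof}

\begin{corollary}[self-similarity]
Let $\B\in\{\KB,\KTB\}$. Every non-exceptional $L\in\NExt\B$ is the top of an interval of $\NExt\B$ isomorphic to $\NExt\B$. The same holds for $\B=\K$, provided that $L\subseteq\Ver$.
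\end{corollary}
\begin{proof}
The axiom $\dia_1p\leftrightarrow\dia_1^-p$ identifies $\NExt\KB$, and hence also $\NExt\KTB$, with a principal filter of $\NExt\Kt_1$. For $\K$, use Theorem \ref{thmdirected}. \qed
\end{proof}

\section{Undecidability}
\label{secundec}

In this section, $\B\in\{\KB,\KTB\}$ and $L=\B\oplus\psi$ is not exceptional. By Lemma \ref{lemstart}(a), a serial Kripke frame for $\B$ refutes the axiom $\psi$. We build $\Gamma$ from this $\psi$, with $n=8$.

Call a general frame for $\Kt_8$ \emph{global} if $R_8=W\times W$. If $\gF$ is global, the diameter of $\gF^\Gamma$ is at most $d=2|V|$. We first show that one axiom describes these frames.

\begin{lemma}\label{lemalpha}
There is a formula $\alpha$, having $\dia^{d+1}p\to\dia^{\le d}p$ as a conjunct, with the following properties.
\begin{enumerate}[(a)]
\item $\gF^\Gamma\models\alpha$ for every global $\gF$.
\item If a rooted general frame for $\B$ validates $\alpha$ and refutes $L$, then its algebra is isomorphic to that of $\gF^\Gamma$ for some global $\gF$.
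\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the class of algebras isomorphic to the algebra of some $\gF^\Gamma$ with $\gF$ global, or to an algebra in Lemma \ref{lemsub}(a). By that lemma, $\mathcal A$ is closed under subalgebras.

The class $\mathcal A$ is defined by one first-order sentence. Indeed, by the J\'onsson--Tarski representation, a modal algebra $Q$ is of the first kind exactly when it has an element $e\neq0$ such that:
\begin{itemize}
\item the Boolean algebra $A$ of elements below $e$, with the term operations $\langle j\rangle$ and $\langle j\rangle^-$, is an algebra for $\Kt_8$ in which $\langle8\rangle(a)=e$ for all $a\ne0$;
\item the map $(a_v)_{v\in V}\mapsto\bigvee_v\mu_{r,v}(a_v)$ is an isomorphism from $A^V$ onto $Q$, where $\dia$ acts on $A^V$ by the clauses for $(\dia\theta)^v$ in Theorem \ref{thmsim}.
\end{itemize}
These conditions are first-order, since $V$ is finite. By the \L o\'s--Tarski theorem, $\mathcal A$ is therefore defined by a universal sentence.

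Consider the non-trivial algebras in which $\dia^{\le d}y=1$ for all $y\ne0$. In them, $y\ne1$ is equivalent to $\dia^{\le d}\neg y=1$. So every quantifier-free formula is equivalent to an equation, and the universal sentence is equivalent to the validity of a modal formula $\alpha_0$. These algebras include the members of $\mathcal A$. They also include the algebras of rooted symmetric frames validating $\dia^{d+1}p\to\dia^{\le d}p$. Let $\alpha$ be the conjunction of this formula and $\alpha_0$. \qed
\end{proof}

\begin{theorem}\label{thmundec}
Let $\B\in\{\KB,\KTB\}$, and let $L=\B\oplus\psi$ be non-exceptional. From a finite set $\Omega$ of patterns, one can compute a formula $\chi$ such that:
\begin{enumerate}[(a)]
\item if $X_\Omega=\emptyset$, then $\B\oplus\chi=L$;
\item otherwise, $\B\oplus\chi$ is undecidable, is properly contained in $L$, and has the same Kripke frames as $L$.
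\end{enumerate}
\end{theorem}
\begin{proof}
Thomason \cite{thomason1972} gave a consistent, finitely axiomatized tense logic without Kripke frames. Let $\sigma$ be the conjunction of its axioms in the modality $7$, the axioms of $\Lambda_\Omega$ in the modalities $1,2,3$, and those of $\Lambda_{\Omega_0}$ in the modalities $4,5,6$. Rename the variables of $\alpha$ apart from those of $\psi$, and put
\[
\chi=\psi\lor\square^{\le d}(\alpha\land\sigma^\sharp).
\]
The formulas $\alpha$ and $\delta_v$ depend only on $\B$ and $\psi$, so $\chi$ is computable from $\Omega$. Clearly $\chi\in L$. We claim:
\begin{quote}
$(*)$ If a general frame for $\B$ validates $\chi$ and refutes $\psi$ at $x$, then the subframe generated by $x$ has, up to isomorphism, the algebra of $\gF^\Gamma$ for a global $\gF\models\sigma$.
\end{quote}
Fix a valuation, and let $Y$ be the set where $\alpha\land\sigma^\sharp$ fails. The disjuncts of $\chi$ share no variables, so $x\notin\dia^{\le d}Y$. For the same reason, $\dia^{d+1}p\to\dia^{\le d}p$ is true at $x$ under every valuation. Letting $p$ denote $Y,\dia Y,\dia^2Y,\dots$ in turn, we find that $Y$ is not reachable from $x$. Thus the generated subframe validates $\alpha\land\sigma^\sharp$, and $(*)$ follows from Lemmas \ref{lemalpha} and \ref{lemsharp}.

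(a) By Lemma \ref{lemshift}, no general frame validates $\sigma$. So $\psi\in\B\oplus\chi$ by $(*)$.

(b) A fusion of consistent logics is conservative over each of them \cite{thomason1980}, and $\sigma$ does not mention the modality $8$. Let $\theta$ be a formula in the modalities $4,5,6$. If $\theta\notin\Lambda_{\Omega_0}$, then some global $\gF$ validates $\sigma$ and refutes $\theta$. The frame $\gF^\Gamma$ validates $\chi$ and refutes $\theta^\sharp\lor\psi$. If $\theta\in\Lambda_{\Omega_0}$, then $\theta^\sharp\lor\psi\in\B\oplus\chi$, by $(*)$ and Lemma \ref{lemsharp}. Hence $\B\oplus\chi$ is undecidable. Taking $\theta=\bot$ shows that it does not contain $\psi$.

Finally, suppose that a Kripke frame for $\B$ validates $\chi$ and refutes $\psi$. By $(*)$, some $\gF\models\sigma$ has an algebra $A$ such that $A^V$, and hence $A$, is complete and atomic. Operators with converses preserve all joins, so $A$ is isomorphic to the algebra of a Kripke frame. This contradicts the choice of Thomason's axioms. \qed
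\end{proof}

\begin{corollary}\label{corrice}
Let $\B\in\{\KB,\KTB\}$, and let $L\in\NExt\B$ be finitely axiomatizable. The set $\{\varphi\mid\B\oplus\varphi=L\}$ is decidable if and only if $L$ is exceptional.
\end{corollary}
\begin{proof}
If $L$ is not exceptional, apply Theorem \ref{thmundec}. For the exceptional logics, we use the proof of Lemma \ref{lemstart} and Miyazaki's theorem.
\begin{itemize}
\item $\B\oplus\varphi=\B$ iff $\varphi\in\B$.
\item $\KB\oplus\varphi=\KDB$ iff $\varphi\in\KDB$ and $\bullet\not\models\varphi$.
\item $\KB\oplus\varphi\in\{\Ver,\Fml\}$ iff $\circ\not\models\varphi$, and $\bullet$ distinguishes the two cases.
\item $\KTB\oplus\varphi\in\{\Triv,\Fml\}$ iff $\Ctwo\not\models\varphi$, and $\circ$ distinguishes the two cases.
\end{itemize}
All these conditions are decidable. \qed
\end{proof}

\begin{corollary}
Let $\B\in\{\KB,\KTB\}$. Each of the following properties of $\B\oplus\varphi$ is undecidable from $\varphi$: decidability, Kripke completeness, canonicity, the finite model property, local tabularity and tabularity.
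\end{corollary}
\begin{proof}
Apply Theorem \ref{thmundec} to $L=\Log\Ctwo$. In case (a) the logic has all these properties, and in case (b) it has none of them. \qed
\end{proof}

Our last result concerns undirected graphs in the sense of \cite{nishimura2024}, that is, irreflexive and symmetric Kripke frames of any cardinality.

\begin{corollary}\label{corchagrova}
Each of the following questions about a formula of basic modal logic is undecidable. Is it valid on some undirected graph? Does it define, among undirected graphs, a first-order definable class? Does it define the same class of undirected graphs as some pure hybrid formula?
\end{corollary}
\begin{proof}
Take $\B=\KB$ and $L=\Triv$. Let $\sigma$ be the conjunction of the axioms of $\Lambda_\Omega$ and L\"ob's axiom for $\square_4$, and put $\varphi=\alpha\land\sigma^\sharp$. Every undirected graph refutes $\Triv$. So if $X_\Omega=\emptyset$, no graph validates $\varphi$, by Lemmas \ref{lemalpha} and \ref{lemsharp}. Then $\varphi$ defines the same class as $\bot$.

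If $X_\Omega\ne\emptyset$, there is a global Kripke frame $F\models\sigma$ on $\mathbb Z^2$ in which $R_4$ has arbitrarily long finite chains. The graph $F^\Gamma$ validates $\varphi$. An ultrapower of $F$ by a non-principal ultrafilter on $\mathbb N$ refutes L\"ob's axiom, so the corresponding ultrapower of $F^\Gamma$ refutes $\varphi$. Hence the class is not first-order definable. In particular, no pure formula defines it. \qed
\end{proof}

\section{Conclusion and Future Work}
\label{secconclusion}

We determined the logics in $\NExt\KB$, $\NExt\KTB$ and $\NExt\K$ that have the lattices of all tense logics as intervals directly below them. For symmetric frames, we deduced that no algorithm can select the axioms that yield a decidable logic. Thus the programme of \cite{nishimura2024} cannot be carried out by a general effective criterion, and has to rely on sufficient conditions.

One case of self-similarity remains open. Below a logic in $\NExt\K$ that contains $\dia\top$, we obtained the tense logics, but not $\NExt\K$ itself. We do not know whether some interval with top $\Triv$ is isomorphic to $\NExt\K$.

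Our gadget uses non-transitive edges in both directions, so the method says nothing about $\NExt\lgc{K4}$. It also does not reach those extensions of $\lgc{KT}$ that fail on $\Ctwo$, if the interval is to stay inside $\NExt\lgc{KT}$.

Finally, undirected graphs are also the frames of orthologic \cite{goldblatt1974}. It is natural to ask which varieties of ortholattices admit an analogue of Theorem \ref{thmmain}.

\end{document}
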